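# SORBET: **Sor**ted-**B**asis **E**s**t**imation for Binary Latent Feature Models with Missing Pure Profiles

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a binary latent feature model, the subjects' mean vectors are vertices of a parallelotope. Spectral vertex hunting recovers this parallelotope when each of the $K$ features has a pure subject, who carries that feature and no other. We ask what it costs when $m$ of these pure profiles are absent, with no randomness assumed for the others. For nonnegative loadings we determine both the statistical and the computational cost to first order in the exponent. Our method, SORBET, sorts the subjects by a weighted total score, selects a basis greedily, and searches sparse combinations in that basis. It recovers all $K$ features exactly in time $K^{m+1}\mathrm{poly}(N,J)$, where $N$ and $J$ count subjects and items. Its signal requirement contains a factor $m^{m/2+o(m)}$, and no estimator can lower the constant $1/2$. We also show that the optimal running-time exponent of noiseless recovery is asymptotically that of finding an $m$-clique. Nonnegativity is essential. If a single feature has negative loadings and no pure subject, recovery is NP-hard under randomized reductions, even when the binary factorization is unique.

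**Keywords:** Binary Latent Feature Models; Pure Profiles; Spectral Methods; Exact Recovery; Minimax Lower Bounds; Computational Complexity.

## 1 Introduction

**Binary Latent Features and Pure Profiles.** Suppose that the responses of $N$ subjects to $J$ items satisfy
$$R=R^*+E,\qquad R^*=A\Theta^\top+\mathbf 1d^\top. \tag{1}$$
The design $A\in\{0,1\}^{N\times K}$, the loadings $\Theta\in\mathbb R^{J\times K}$ and the intercept $d$ are unknown. Gu, Huang and Xu (2026) showed that the spectral embeddings of the rows of $R^*$ are vertices of a parallelotope. Their CRYSTAL algorithm finds its edges by locating subjects with the *pure profiles* $e_1,\dots,e_K$, and so avoids a search over $2^K$ patterns.

The guarantees of CRYSTAL need all $K$ pure profiles. Yet a skill may never be mastered in isolation, and losing its pure profile need not harm identifiability. We therefore ask: *how much signal and how much computation does each missing pure profile cost?*

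**Existing Methods and Their Reach.** Successive projection (Gillis and Vavasis, 2014) and related algorithms for separable nonnegative factorization (Arora et al., 2012) need every pure row. Slawski, Hein and Lutsik (2013) need none, but they enumerate about $2^K$ candidates. The noise-tolerant tensor method of Jaffe et al. (2018) is also exponential in $K$ in general. Kueng and Tropp (2019) obtain polynomial time when the pairwise products of the columns of $A$ are linearly independent, which requires order $K^2$ distinct profiles. None of these results gives polynomial time for a general identifiable design with even one pure profile missing.

Hardness is known for exact nonnegative factorization (Vavasis, 2009) and for a sparse separable variant (Nadisic et al., 2020). Those results concern real-valued factors and do not address our question.

**A Geometric Observation: Sorting Finds the Corner.** With nonnegative loadings, acquiring a feature raises the expected total score. List the subjects by increasing score, and keep each one whose profile is linearly independent of those already kept. This basis contains *every pure profile in the data*, however many are missing. It therefore differs from a permutation matrix in only $m$ rows. Each feature, including one with no pure subject, becomes a sum of at most $m+1$ columns of a computable matrix.

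**Contributions.** We work under an identifiability condition that covers both designs with all pure profiles and designs with a unique binary factorization.

1. SORBET recovers $A$ exactly from noisy data in time $K^{m+1}\mathrm{poly}(N,J)$. The missing profiles enter its signal requirement through the factor $(m+1)^{(m+1)/2}$ (Theorem 1).
2. A factor $m^{m/2-o(m)}$ is necessary for every estimator (Theorem 2).
3. Noiseless recovery and $m$-clique detection have the same running-time exponent up to $o(m)$ (Theorem 3).
4. With one negatively loaded feature, recovery is already NP-hard at $m=1$ (Theorem 4).

Gu et al. (2026) introduce nonnegative loadings to prevent a feature from being exchanged with its complement. Theorems 1 and 4 show that this condition also decides whether a missing pure profile can be tolerated computationally.

**Organization.** Section 2 treats identifiability and the sorted basis, and Section 3 gives the algorithm. Sections 4 and 5 state the statistical and computational results. Section 6 discusses their scope. All proofs follow the references, in the Supplementary Material.

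## 2 Identifiability and Sorted-Basis Geometry

Throughout, $\Theta$ has full column rank and $A$ has a zero row. In the intercept-free model the second requirement is harmless: we append a zero row to $R$, $A$ and $E$, and count it in $N$. The model is *monotone* if $\Theta\ge0$ entrywise. Let $m(A)$ be the number of $k\in[K]$ for which $e_k^\top$ is not a row of $A$, and put
$$h_m=(m+1)^{(m+1)/2}.$$

For a matrix $M$, write $M_i$ for its $i$th row, $M_S$ for the rows in $S$, and $\sigma_k(M)$ for its $k$th singular value. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|M\|_{2,\infty}=\max_i\|M_i\|$. The weight $|z|$ of a binary vector is its number of ones.

### 2.1 Identifiability with Missing Pure Profiles

**Definition 1.** A design $A$ is *resolved* if $Av\in\{0,1\}^N$ implies $v\in\{0,1\}^K$. It is *rigid* if $Av\in\{0,1\}^N$ implies $v\in\{0,e_1,\dots,e_K\}$.

Rigidity is the uniqueness condition used by Jaffe et al. (2018), following Slawski et al. (2013). A resolved design may also contain mutually exclusive features, whose union is again binary. Either property forces $A$ to have rank $K$.

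**Proposition 1 (Noiseless Identifiability).**

*(a) A design is resolved if it is rigid or if $m(A)=0$. It is also resolved if, for each feature $k$ without a pure profile, there are features $l\ne l'$ with pure profiles such that $e_k+e_l$, $e_k+e_{l'}$ and $e_l+e_{l'}$ all occur.*

*(b) Among monotone models with resolved designs, $R^*$ determines $(A,\Theta,d)$ up to a permutation of the features.*

Part (a) gives resolved designs with only $O(K)$ subjects and as many as $K-2$ missing pure profiles.

### 2.2 Geometry of the Sorted Basis

Call an ordering of the subjects *compatible* if $i$ precedes $i'$ whenever $A_i\le A_{i'}$ and $A_i\ne A_{i'}$. Scan the subjects in a compatible order, keeping each row of $A$ that lies outside the span of the rows already kept. This is the matroid greedy algorithm (Edmonds, 1971). If $S$ indexes the kept rows, we call $G=A_S$ the *sorted basis* and set $C=AG^{-1}$.

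**Proposition 2 (Sorted Basis).** *Let $A$ have rank $K$ and $m(A)\le m$.*

*(a) Every pure profile occurring in $A$ is a row of $G$. Each column of $G$ has weight at most $m+1$.*

*(b) We have $1\le|\det G|\le h_m$ and $\|G^{-1}\|\le h_m\sqrt K$. The entries of $(\det G)\,C$ are integers of absolute value at most $h_m$.*

Part (a) controls the running time, and part (b) controls the sensitivity to noise. For an arbitrary row basis, $K$ would take the place of $m$ in both.

## 3 SORBET Method

### 3.1 Algorithm for the Population Matrix

In a monotone model, sorting by the row sums of $R^*$ gives a compatible order. The first row is $d^\top$. Subtracting it leaves $A\Theta^\top$, whose rows have the same linear relations as those of $A$. Gaussian elimination therefore yields $S$ and $C$ in polynomial time.

Since $A=CG$, each column of $A$ equals $Cz$ for a binary $z$ with $1\le|z|\le m+1$. We list the binary vectors of this form. For a resolved design, the entrywise minimal ones are exactly the columns of $A$. Enumerating binary values on a row basis is the idea of Slawski et al. (2013). Sorting reduces their $2^K$ candidates to at most $K^{m+1}$.

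### 3.2 Algorithm for Noisy Data

Noise calls for two changes. First, we weight each item by the length of its spectral embedding, so that uninformative items do not swamp the total score. Second, we round each candidate and then test it separately. This prevents the error amplification of the two steps from multiplying.

Let $P=I$ in the intercept-free model and $P=I-\mathbf 1\mathbf 1^\top/N$ otherwise. Write $\bar n=N\vee J$. The noise level $\nu$ is defined in Assumption 1 below.

> **Algorithm 1: SORBET**
>
> **Input:** data $R$, number of features $K$, bound $m$, noise level $\nu$.
>
> 1. Compute the top-$K$ SVD $\hat U\hat\Sigma\hat V^\top$ of $PR$, and set $\eta=4\nu\sqrt K+8\nu^2\bar n\|\hat U\|_{2,\infty}/\sigma_K(PR)$.
> 2. Put $w_j=\|\hat V_j\|$ for $j\in[J]$. Sort the subjects by increasing $R_iw$, and let $i_0$ be the first.
> 3. Set $X=(R-\mathbf 1R_{i_0})\hat V$.
> 4. Starting from $S=\emptyset$, scan the sorted list until $|S|=K$. Add $i$ to $S$ if $\sigma_{|S|+1}(X_{S\cup\{i\}})>\eta\sqrt K$.
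> 5. For each $z\in\{0,1\}^K$ with $1\le|z|\le m+1$, form $b=\mathbb 1(XX_S^{-1}z>1/2)$. Accept $b$ if
> $$\min_{y\in\mathbb R^K}\big\{\|b-Xy\|_\infty+\eta\|y\|\big\}<\frac1{(K+1)h_m}. \tag{2}$$
> 6. Take the entrywise minimal accepted vectors as the columns of $\hat A$. Estimate $\Theta$ and $d$ by least squares.

The program in (2) is convex, and it suffices to solve it within a factor of two. The total cost is $K^{m+1}\mathrm{poly}(N,J)$ arithmetic operations.

## 4 Theoretical Guarantees for Exact Recovery

### 4.1 Sufficient Signal Strength

**Assumption 1.** *The rows of $E$ are independent, and $\nu>0$ satisfies*
$$\mathbb P(|E_iv|>\nu)\le\bar n^{-12}\ \text{ for all } i \text{ and all unit vectors } v,\qquad \mathbb P(\|E\|>\nu\sqrt{\bar n})\le\bar n^{-10}.$$

For independent centered entries of sub-Gaussian scale $\sigma$, one may take $\nu\asymp\sigma\sqrt{\log\bar n}$. For sub-exponential scale $\sigma$, one may take $\nu\asymp\sigma\log\bar n$. Bernoulli and Poisson responses are thus covered.

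**Assumption 2.** $\ \sigma_K(PA)\,\sigma_K(\Theta)\ge320\,h_mK^{3/2}\nu\sqrt{\bar n}$.

**Theorem 1 (Exact Recovery).** *Suppose that the model is monotone, $A$ is resolved, $m(A)\le m$, and Assumptions 1 and 2 hold. With probability at least $1-3\bar n^{-10}$, Algorithm 1 returns $A$ up to a permutation of its columns.*

On this event, the estimates of $\Theta$ and $d$ coincide with least squares on the true design.

The theorem is informative even at $m=0$. Consider the monotone intercept-free model, with noise whose sub-Gaussian scale is comparable to its standard deviation $\sigma$. Gu et al. (2026) require
$$\sigma_K(A)\sigma_K(\Theta)\gg\mu_1\kappa(R^*)^2\kappa(A)^2K^{5/2}\sigma\sqrt{\bar n\log\bar n},$$
where $\mu_1$ is a coherence parameter and $\kappa$ denotes a condition number. Assumption 2 removes the factor $\mu_1\kappa(R^*)^2\kappa(A)^2K$, and we need no gap between the two leading singular values. Their variance-based analysis does adapt to very sparse Bernoulli data, which ours does not attempt.

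### 4.2 Necessary Signal Strength

**Theorem 2 (Optimality of the Factor $h_m$).** *There is a sequence $g_m=m^{m/2-o(m)}$ with the following property. For every large $m$, there are two monotone intercept-free models of the same dimensions, with $J=K\le m$ and $N\le5m$, such that:*

*(a) each has a resolved design and satisfies $\sigma_K(A)\sigma_K(\Theta)\ge g_m$;*

*(b) under independent $\mathcal N(0,1)$ noise, every estimator fails to recover the design up to permutation with probability at least $1/4$ in one of them.*

In these models $K^{3/2}\nu\sqrt{\bar n}$ is polynomial in $m$. Hence, for any $\varepsilon>0$, Theorem 1 becomes false if $h_m$ is replaced by $m^{(1/2-\varepsilon)m}$, whatever the estimator.

The order $m^{m/2}$, and the use of Hadamard matrices to attain it, go back to Håstad (1994) and Alon and Vũ (1997). Their ill-conditioned binary matrices do not suffice here, since Assumption 2 already accounts for $\sigma_K(A)$. We need two designs that are each well conditioned and resolved, yet have nearly identical column spaces. The proof enforces these properties while spending only $o(m)$ additional features.

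## 5 Computational Limits

Both results in this section concern noiseless data. The randomized exponential time hypothesis (rETH) asserts that, for some $c>0$, no randomized algorithm decides 3-SAT on $n$ variables in time $O(2^{cn})$.

### 5.1 Monotone Models

Fix $c_0\ge4$, and consider rational inputs $R^*$ of at most $K^{c_0}$ bits that come from monotone models with resolved designs and $m(A)\le m$. Let $\rho_m$ be the infimum of the $\rho$ for which a randomized algorithm recovers $A$ with probability at least $2/3$ in time $O(K^\rho)$. Let $\tau_m$ be the corresponding exponent for detecting an $m$-clique, as a power of the number of vertices. Implied constants may depend on $m$.

**Theorem 3 (Equivalence with Clique Detection).** *The following limits exist and are equal:*
$$\lim_{m\to\infty}\frac{\rho_m}{m}=\lim_{m\to\infty}\frac{\tau_m}{m}.$$
*The same holds if recovery is required only for rigid designs.*

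The theorem is unconditional. The common limit is at most $\omega/3<0.8$, where $\omega$ is the matrix multiplication exponent (Nešetřil and Poljak, 1985). It is positive under rETH, by the standard lower bound for clique (Chen et al., 2006; Cygan et al., 2015, proof of Theorem 14.21). Under rETH, the cost of $m$ missing profiles is therefore $K^{\Theta(m)}$.

### 5.2 Models with One Inhibitory Feature

Negative loadings alone cause no difficulty in the intercept-free model. If all pure profiles occur, they give the extreme rays of the cone generated by the rows of $R^*$, and linear programming finds them. One missing profile alone is also harmless, by Section 3.1. The combination is intractable.

**Theorem 4 (One Missing Profile without Monotonicity).** *Consider nonnegative integer inputs $R^*=A\Theta^\top$ with $J=K$, $N=O(K)$ and entries at most $K^{O(1)}$. Assume that:*

*(a) $A$ is rigid and contains the rows $0,e_1^\top,\dots,e_{K-1}^\top$;*

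*(b) $\Theta$ is invertible, its first $K-1$ columns are positive, and its last column is negative.*

*No randomized polynomial-time algorithm recovers $A$ from all such inputs unless $\mathrm{NP}=\mathrm{RP}$. Under rETH, there is $c>0$ such that none does so in time $O(2^{cK})$.*

Under rETH, the exponential cost of the algorithm of Slawski et al. (2013) is thus unavoidable, even for uniquely factorizable matrices that are one row short of separability.

## 6 Discussion

For nonnegative loadings, $m$ missing pure profiles cost a factor $m^{m/2+o(m)}$ in signal and, to first order in the exponent, one $m$-clique search in time. Any fixed number of them can be tolerated. Without nonnegativity, even one cannot.

These conclusions are worst-case over designs. Sufficiently rich designs can be easy with no pure profiles at all (Kueng and Tropp, 2019). We have kept the zero profile in the model with intercepts, and Algorithm 1 takes $K$, a bound on $m(A)$ and the noise level as inputs. The speedup in Theorem 3 is proved only for noiseless data. We have not optimized the powers of $K$ in Assumption 2 or studied the method numerically.

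# Supplementary Material

We abbreviate $h=h_m$. Other symbols introduced in a proof are local to it.

## S.1 Proofs of Propositions 1 and 2

**Proof of Proposition 1.** (a) The rigid case is immediate. Let $Av$ be binary. A pure row $e_l^\top$ forces $v_l\in\{0,1\}$, which settles the case $m(A)=0$. In the last case, the row $(e_l+e_{l'})^\top$ forces one of $v_l,v_{l'}$ to vanish, say $v_l$. Then $v_k=v_k+v_l\in\{0,1\}$.

(b) The zero row and monotonicity give $d_j=\min_iR^*_{ij}$. The column space of $R^*-\mathbf 1d^\top$ is that of $A$. Two resolved designs with this column space satisfy $A'=AT$ with both $T$ and $T^{-1}$ binary. A nonnegative matrix with a nonnegative inverse has one nonzero entry in each row and column, so $T$ is a permutation. Finally, $A$ has full column rank and thus determines $\Theta$. ∎

**Proof of Proposition 2.** (a) Suppose $e_k^\top$ occurs. By compatibility, it precedes every different profile containing feature $k$. Its first occurrence is therefore the first row with a nonzero $k$th coordinate, and it is kept. After permuting rows and columns,
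$$G=\begin{pmatrix}I&0\\F&Y\end{pmatrix},\qquad G^{-1}=\begin{pmatrix}I&0\\-Y^{-1}F&Y^{-1}\end{pmatrix},$$
where $Y$ is binary of order $m(A)\le m$. The bound on the column weights follows.

(b) Replace at most one row of $G$ by a binary vector, and expand the determinant along the remaining unit rows. What is left is a binary determinant of order at most $m+1$. Hadamard's inequality bounds it by $h$. This bounds $\det G$ and, by Cramer's rule, every entry of $(\det G)C$.

In the same way, the entries of $Y^{-1}$ and $Y^{-1}F$ are at most $m^{m/2}$ in absolute value. Hence $\|G^{-1}\|^2\le1+Km^{m+1}\le Kh^2$. ∎

## S.2 Proof of Theorem 1

**Lemma S.1.** *Let $A$ be resolved with $m(A)\le m$, and let the subjects be in a compatible order. Suppose that $X=AW+Z$, where $W$ is invertible, $\|Z\|_{2,\infty}\le\eta$, and $s:=\sigma_K(W)\ge10Kh\eta$. Then Steps 4–6 return the columns of $A$.*

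**Proof.** *Step 4 finds the sorted basis.* Proposition 2 gives $\sigma_K(GW)\ge10\eta\sqrt K$. Any $K$ or fewer rows of $Z$ have spectral norm at most $\eta\sqrt K$. Suppose that the scan has so far agreed with the exact greedy scan.

If $A_i$ depends on $A_S$, Weyl's inequality gives $\sigma_{|S|+1}(X_{S\cup\{i\}})\le\eta\sqrt K$. Otherwise $A_{S\cup\{i\}}$ consists of rows of $G$, and this singular value is at least $\sigma_K(GW)-\eta\sqrt K>\eta\sqrt K$. By induction, $A_S=G$ at the end and $X_S$ is invertible.

*Every column of $A$ is accepted.* The vector $z=Ge_k$ is among those enumerated. Put $y=X_S^{-1}z$. Then $y=W^{-1}e_k-(GW)^{-1}Z_Sy$, so $\|y\|\le1/s+\|y\|/10$ and hence $\|y\|\le2/s$. Since $X-CX_S=Z-CZ_S$ and $|C_{ij}|\le h$,
$$\|Xy-Ae_k\|_\infty=\|(Z-CZ_S)y\|_\infty\le(1+Kh)\frac{2\eta}{s}<\frac12.$$
Rounding therefore gives $b=Ae_k$. At the point $W^{-1}e_k$, the objective in (2) is at most $2\eta/s\le1/(5Kh)$. This is less than half the threshold.

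*Every accepted vector lies in the column space of $A$.* Let $y$ witness (2), and put $\xi=b-AWy=b-Xy+Zy$. Then $\|\xi\|_\infty<1/((K+1)h)$. Because $A=CA_S$, for every $i$ we have
$$(\det G)(b_i-C_ib_S)=(\det G)(\xi_i-C_i\xi_S).$$
By Proposition 2(b), the left side is an integer and the right side is less than one in absolute value. Thus $b=Cb_S=AG^{-1}z$.

*The minimal accepted vectors are the columns.* Since $A$ is resolved and $z\neq0$, each accepted vector is a nonempty sum of columns of $A$. No column dominates another, because their difference would be a binary vector with a negative coefficient. The claim follows. ∎

The case $\eta=0$ also justifies the population algorithm of Section 3.1.

**Proof of Theorem 1.** We verify the hypotheses of Lemma S.1 by a leave-one-out argument, a technique surveyed by Chen et al. (2021). Put
$$\epsilon=\nu\sqrt{\bar n},\qquad \sigma_A=\sigma_K(PA),\qquad \hat\sigma=\sigma_K(PR),\qquad \mu=\|\hat U\|_{2,\infty},\qquad W=\Theta^\top\hat V.$$

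Let $E^{(i)}$ be $E$ with row $i$ set to zero. Let $V^{(i)}$ hold the top $K$ right singular vectors of $M^{(i)}=P(R^*+E^{(i)})$, and put $w^{(i)}_j=\|V^{(i)}_j\|$. Both are independent of $E_i$, and $\|w^{(i)}\|=\sqrt K$. By Assumption 1 and a union bound, with probability at least $1-3\bar n^{-10}$,
$$\|E\|\le\epsilon,\qquad\|E_iV^{(i)}\|\le\nu\sqrt K,\qquad|E_iw^{(i)}|\le\nu\sqrt K\quad\text{for all }i.$$
We work on this event. Since $PR^*=PA\Theta^\top$, Weyl's inequality gives $\hat\sigma\ge\sigma_A\sigma_K(\Theta)-\epsilon\ge4\epsilon$ and $\sigma_{K+1}(M^{(i)})\le\epsilon$.

*Step 1: the projection preserves the signal.* Let $\Pi$ project onto the column space of $\Theta$. Then $(I-\Pi)\hat V=(I-\Pi)E^\top P\hat U\hat\Sigma^{-1}$ has norm at most $1/4$. Hence $\sigma_K(W)\ge\sigma_K(\Theta)/2$.

*Step 2: row-wise noise.* Put $\beta_i=\|(I-V^{(i)}V^{(i)\top})\hat V\|$, $\zeta_i=\|E_i\hat V\|$ and $D=PR-M^{(i)}=Pe_iE_i$. The theorem of Wedin (1972), together with $P\hat U=\hat U$, gives
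$$\beta_i\le\frac{\max\{\|D\hat V\|,\|D^\top\hat U\|\}}{\hat\sigma-\sigma_{K+1}(M^{(i)})}\le\frac{2(\zeta_i+\epsilon\mu)}{\hat\sigma}.$$
Also $\zeta_i\le\nu\sqrt K+\epsilon\beta_i$. Combining the two bounds and using $2\epsilon/\hat\sigma\le1/2$,
$$\epsilon\beta_i\le\nu\sqrt K+4\epsilon^2\mu/\hat\sigma\le\eta/2,\qquad \zeta_i\le2\nu\sqrt K+4\epsilon^2\mu/\hat\sigma=\eta/2. \tag{S.1}$$

*Step 3: the size of $\eta$.* We have $\hat U=PAW\hat\Sigma^{-1}+PE\hat V\hat\Sigma^{-1}$. The first term has norm at most $2$, so $\|W\hat\Sigma^{-1}\|\le2/\sigma_A$. The rows of $PA$ have norm at most $\sqrt K$, and by (S.1) those of $PE\hat V$ have norm at most $\eta$. Thus $\mu\le2\sqrt K/\sigma_A+\eta/\hat\sigma$.

Since $\sigma_A\le\sqrt N$, we also have $\nu\le\epsilon/\sigma_A$. Substituting both bounds into the definition of $\eta$ gives $\eta\le8\epsilon\sqrt K/\sigma_A+\eta/2$, that is, $\eta\le16\epsilon\sqrt K/\sigma_A$. Step 1 and Assumption 2 now give
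$$\sigma_K(W)\ge10Kh\eta. \tag{S.2}$$

*Step 4: the order is compatible.* The entries of $w$ are the row norms of $\hat V\hat V^\top$, so
$$\|w-w^{(i)}\|\le\|\hat V\hat V^\top-V^{(i)}V^{(i)\top}\|_F\le\beta_i\sqrt{2K}.$$
By (S.1), $|E_iw|\le\nu\sqrt K+\epsilon\beta_i\sqrt{2K}\le\eta\sqrt K$. On the other hand, monotonicity and (S.2) give, for each $k$,
$$\sum_j\Theta_{jk}w_j\ge\Big\|\sum_j\Theta_{jk}\hat V_j\Big\|=\|W_k\|\ge\sigma_K(W)>2\eta\sqrt K.$$
Adding a feature therefore raises the score by more than the noise in two scores can offset. The order is compatible.

In particular $A_{i_0}=0$. Hence $X=AW+Z$ with $Z_i=(E_i-E_{i_0})\hat V$, and (S.1) gives $\|Z\|_{2,\infty}\le\eta$. Lemma S.1 applies. ∎

## S.3 Proof of Theorem 2

Let $n$ be the largest power of two not exceeding $m/\log m$, and put
$$q=\Big\lfloor\sqrt{\tfrac{m-4}{2n}}\Big\rfloor,\qquad L=(q-1)^2,\qquad K=2nq^2+4\le m,\qquad\delta=n^{-Ln}.$$
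As $m\to\infty$ we have $q\to\infty$, $Ln\sim m/2$ and $\log n\sim\log m$. Thus $\delta=m^{-m/2+o(m)}$. Assume $n\ge4$ and $q\ge2$.

*Step 1: a nearly singular system.* Let $H$ be the Sylvester–Hadamard matrix of order $n$, so $H=H^\top$ and $H^2=nI$. Take variables $u_0\in\mathbb R$ and $u^{(1)},\dots,u^{(2L)}\in\mathbb R^n$, and abbreviate
$$u^{(0)}=(u_0,u^{(2L)}_1,\dots,u^{(2L)}_{n-1})^\top.$$
The *chain forms* are the coordinates of $Hu^{(t)}-u^{(t-1)}$ for $t\in[2L]$. The *terminal form* is $u^{(2L)}_n$.

If the chain forms vanish, then $u^{(2L)}=n^{-L}u^{(0)}$, so $u^{(2L)}_j=n^{-jL}u_0$. For each $u_0$ there is exactly one such solution, and its terminal form equals $\delta u_0$. In particular, the chain and terminal forms vanish together only at zero.

*Step 2: a binary encoding.* Arrange the $K$ features in $2n$ arrays of size $q\times q$ and one of size $2\times2$. A *line* is a row or column of an array. A cell is *free* if it lies in neither the last row nor the last column. Call $v\in\mathbb R^K$ *balanced* if it sums to zero on every line. Any values on the free cells extend uniquely to a balanced vector.

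Place $u_0$ in the free cell of the small array, and call this cell feature 1. For each $j\in[n]$, place the $L$ variables $u_j^{(t)}$ with $t$ odd in the free cells of one large array, and those with $t$ even in another. Every form now has coefficients in $\{0,\pm1\}$ and involves at most one variable from each array.

A free cell $x$ partitions its array into four sets:

- $Q_1^+(x)=\{x\}$;
- $Q_1^-(x)$, the rest of its row;
- $Q_2^-(x)$, the rest of its column;
- $Q_2^+(x)$, all remaining cells.

A balanced $v$ sums to $\pm v_x$ on $Q_a^\pm(x)$. For a form $\ell$ and $a\in\{1,2\}$, take $Q_a^+(x)$ for each variable $x$ with coefficient $1$, and $Q_a^-(x)$ for each with coefficient $-1$. Let $r(\ell,a)$ be the indicator of the union of these disjoint sets. Then $r(\ell,a)^\top v=\ell(v)$ for balanced $v$.

Let $B$ have the following rows: the zero row, the all-ones row, the indicators of all lines, and the four rows $r(\pm\ell,a)^\top$ for each chain or terminal form $\ell$.

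*Step 3: $B$ is rigid.* Let $Bv$ be binary. Every line sum is then $0$ or $1$, and so is the total. If the total is $0$, all line sums vanish. If it is $1$, exactly one array has a row and a column with sum $1$, and all other line sums vanish. In both cases $v=v_0+\lambda$, with $\lambda$ balanced and $v_0\in\{0,e_1,\dots,e_K\}$.

Fix a form $\ell$. The cells used by $r(\pm\ell,1)$ are disjoint from those used by $r(\pm\ell,2)$. For some $a$, both rows $r(\pm\ell,a)$ therefore avoid the support of $v_0$. Then $\ell(\lambda)$ and $-\ell(\lambda)$ both lie in $\{0,1\}$, so $\ell(\lambda)=0$. By Step 1, $\lambda=0$.

*Step 4: two designs.* Let $A$ be $B$ with the row $e_1^\top$ appended as row $N$. Counting rows gives $N\le5K$. Obtain $A'$ from $A$ by replacing its first column with $e_N$.

The design $A$ is rigid. If $A'v$ is binary, then $v_1\in\{0,1\}$ and $B(v-v_1e_1)$ is binary, so $A'$ is resolved. The two designs have different numbers of ones, so they are not column permutations of each other.

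Let $v^*$ be the balanced vector that annihilates the chain forms and has $v^*_1=1$. Then
$$Av^*=e_N+\xi,$$
where $\xi$ equals $\pm\delta$ on the four terminal rows and vanishes elsewhere. Thus $\|\xi\|=2\delta$.

*Step 5: conditioning.* Let $A_\circ$ be $A$ without the terminal rows. Suppose $\|A_\circ v\|_\infty\le1$, and read the variables from the free cells of $v$. Then $|u_0|\le1$, and the sum of $v$ over $Q_1^-(x)$ is within $1$ of $-v_x$. Each chain form has $n+1$ terms, so its absolute value is at most $n+2$. Since $\|Hu\|=\sqrt n\|u\|$,
$$\|u^{(t)}\|\le\tfrac12\|u^{(t-1)}\|+n+2,\qquad\|u^{(0)}\|\le1+\|u^{(2L)}\|.$$
Hence $\max_{t\ge1}\|u^{(t)}\|\le2n+5$. The line sums control the remaining cells and give $\|v\|_\infty\le q^2(2n+5)\le2K$. It follows that
$$\sigma_K(A_\circ)\ge(2K^{3/2})^{-1},\qquad\|v^*\|_\infty\le2K.$$

*Step 6: loadings and testing.* For $g\in\mathbb R^K$ with $g_1=0$, put $D(g)=I+ge_1^\top$. Then $D(g)D(g')=D(g+g')$ and $\sigma_K(D(g))\ge(1+\|g\|)^{-1}$. Choose
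$$g=v^*-e_1,\qquad g'=2K(\mathbf 1-e_1),\qquad\Theta^\top=\frac{D(g+g')}{2\delta},\qquad\Theta'^\top=\frac{D(g')}{2\delta}.$$
Both loading matrices are nonnegative, and $\|g\|,\|g'\|,\|g+g'\|\le4K^{3/2}$.

By Step 4, $AD(g)=A'+\xi e_1^\top$. So $A'$ contains the rows of $A_\circ D(g)$, and $\sigma_K(A')\ge(10K^3)^{-1}$. Both products $\sigma_K(A)\sigma_K(\Theta)$ and $\sigma_K(A')\sigma_K(\Theta')$ are therefore at least
$$g_m:=(100\,\delta K^{9/2})^{-1}=m^{m/2-o(m)}.$$

Finally, $A\Theta^\top-A'\Theta'^\top=\xi e_1^\top/(2\delta)$ has Frobenius norm $1$. By Pinsker's inequality, the two Gaussian laws are within total variation distance $1/2$. The two error probabilities of any estimator thus sum to at least $1/2$. ∎

## S.4 Proof of Theorem 3

We prove that, for all $m\ge2$ and $r\ge2$,
$$\tau_m\le\max\{\rho_m,4\},\qquad\rho_m\le\Big\lceil\frac{m+1}r\Big\rceil(\tau_r+2)+O(c_0r^2), \tag{S.3}$$
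where the last implied constant is absolute. The first inequality uses only rigid designs.

Letting $m\to\infty$ and then $r\to\infty$ in the second inequality gives $\limsup\rho_m/m\le\liminf\tau_r/r$. Together with the first inequality, this proves the theorem.

**From cliques to recovery.** First consider a graph on $K-1$ vertices with exactly one $m$-clique, whose indicator is $y$. Let $M$ be the matrix whose rows are the following linear forms in $(u,t)\in\mathbb R^{K-1}\times\mathbb R$:
$$0,\qquad t,\qquad u_l\ \ (\text{all }l),\qquad u_l+u_{l'}\ \ (l\ne l'\text{ nonadjacent}),\qquad\mathbf 1^\top u-mt.$$

Suppose that all forms are binary. Then $u$ and $t$ are binary. If $t=0$, the conditions say exactly that $|u|\le1$. If $t=1$, they say that $u$ indicates a clique of size $m$ or $m+1$, so $u=y$. The nonzero solutions are therefore the columns of $T$, where
$$T=\begin{pmatrix}I&y\\0&1\end{pmatrix},\qquad W=\begin{pmatrix}I&\mathbf 1\\0&1\end{pmatrix},\qquad T^{-1}W=\begin{pmatrix}I&\mathbf 1-y\\0&1\end{pmatrix}\ge0.$$

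Thus $A=MT$ is binary and rigid. The form $t$ and the forms $u_l$ with $y_l=0$ give pure rows, so $m(A)\le m$. The matrix $R^*=MW=A(T^{-1}W)$ comes from a monotone model. It can be written down without knowing $y$ and has $O(K^3\log K)$ bits, which is within the allowed size for large $K$. Graphs of bounded size are handled directly. The column of $A$ with a one in row $t$ displays $y$ in the rows $u_l$.

For an arbitrary graph on $n$ vertices, we isolate a clique in the manner of Valiant and Vazirani (1986). Take $m$ copies of the vertex set, and join vertices in different copies when the originals are adjacent. In each copy, choose $j$ uniformly from $\{1,\dots,\lceil\log_24n\rceil\}$ and keep each vertex independently with probability $2^{-j}$.

Suppose a clique exists, and thin the copies one at a time. Say that $k\ge1$ vertices of the current copy lie in a surviving $m$-clique. Some value of $j$ gives $p=2^{-j}\in[1/(4k),1/(2k)]$. For that value, exactly one of the $k$ vertices is kept with probability $kp(1-p)^{k-1}\ge1/8$. Hence exactly one clique survives with probability at least $(8\lceil\log_24n\rceil)^{-m}$.

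Repeat this polylogarithmically many times, run the recovery algorithm with a time limit, and verify each output. Since $K\le mn+1$, the first inequality in (S.3) follows.

**From recovery to cliques.** Compute $C$ as in Section 3.1. Call $z\in\{0,1\}^K$ *admissible* if $Cz$ is binary. The columns of $G$ are admissible. Since $A$ is resolved, every admissible vector is a sum of columns of $G$. It suffices to find these columns, because $A=CG$.

Fix a prime $p>h$ depending only on $m$. By Proposition 2, $G$ is invertible modulo $p$. Having found fewer than $K$ columns, choose a nonzero linear functional $\phi$ on $\mathbb F_p^K$ that vanishes on them. Some column of $G$ has $\phi\ne0$. Moreover, every admissible $z$ with $\phi(z)\ne0$ contains such a column as a summand. An admissible $z$ of least weight with $\phi(z)\ne0$ is therefore a new column, and $|z|\le m+1$.

To find it, we adapt the split-and-list method of Williams (2005). The vector $Cz$ is binary exactly when it is integral and
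$$Q(z):=\|Cz\|^2-\mathbf 1^\top Cz=0.$$
Write $z=z_1+\dots+z_r$ with disjoint binary pieces of weight at most $k=\lceil(m+1)/r\rceil$, allowing empty pieces. Then
$$Q(z)=\sum_aQ(z_a)+2\sum_{a<b}\langle Cz_a,Cz_b\rangle.$$

Label a piece by $\big(|z_a|,\ \phi(z_a),\ Cz_a\bmod\mathbb Z^N,\ Q(z_a)\big)$, and label a pair of pieces by $\langle Cz_a,Cz_b\rangle$. The labels determine $|z|$, $\phi(z)$ and whether $z$ is admissible.

The residue $Cz_a\bmod\mathbb Z^N$ depends only on the class of $z_a$ in $\mathbb Z^K/G\mathbb Z^K$, so it takes at most $h$ values. By Proposition 2(b), the values of $Q$ and the inner products are multiples of $(\det G)^{-2}$ of size $O_m(N)$. After listing the labels that occur, there are thus $O_m(N^{r^2})$ ways to assign them to the $r$ pieces and their pairs.

For each suitable assignment, form an $r$-partite graph. Its $a$th part consists of the pieces with the $a$th label. Two pieces in different parts are adjacent if they are disjoint and have the prescribed pair label. The graph has $O_m(K^k)$ vertices, and its $r$-cliques are exactly the decompositions with these labels.

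Deleting vertices one at a time turns clique detection into clique search. Building the graph and searching it therefore take time $K^{k(\tau_r+2)+O(c_0)}$, including the repetitions that make errors negligible. We do this for every assignment, in order of increasing $|z|$, and for each of the $K$ columns. Since $N\le K^{c_0}$, the second inequality in (S.3) follows. ∎

## S.5 Proof of Theorem 4

*Step 1: the source problem.* An exact cover system consists of equations $\sum_{i\in F}y_i=1$ in unknowns $y\in\{0,1\}^p$, with each $F$ nonempty. A 3-CNF formula converts to such a system as follows.

For each Boolean variable $x$, impose $y_x+y_{\bar x}=1$. For each clause $c$, introduce one unknown $y_{c,\pi}$ for each assignment $\pi$ of its variables that satisfies it, and impose
$$\sum_\pi y_{c,\pi}=1,\qquad y_{\bar x}+\sum_{\pi:\,\pi(x)=1}y_{c,\pi}=1\quad\text{for each variable }x\text{ of }c.$$
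Solutions correspond bijectively to satisfying assignments. The number $p$ is linear in the number of variables and clauses, and there are $O(p)$ equations.

We use three published facts.

1. A randomized polynomial-time algorithm for 3-CNF formulas with at most one satisfying assignment implies $\mathrm{NP}=\mathrm{RP}$ (Valiant and Vazirani, 1986).
2. If such formulas on $n$ variables can be solved in randomized time $O(2^{\varepsilon n})$ for every $\varepsilon>0$, then rETH fails (Calabro et al., 2008).
3. For every $\varepsilon>0$, a 3-CNF formula can be rewritten in time $2^{\varepsilon n}\mathrm{poly}(n)$ as a disjunction of at most $2^{\varepsilon n}$ 3-CNF formulas, each with $O_\varepsilon(n)$ clauses (Impagliazzo et al., 2001).

The rewriting in the third fact preserves having at most one solution. It therefore suffices to turn an exact cover system with a unique solution $y$ into an input satisfying (a) and (b), with $K=O(p)$, such that $A$ reveals $y$. Unsatisfiable systems are handled by imposing a time limit and verifying the output.

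*Step 2: the rows.* Take two disjoint copies of the system, with unknowns indexed by $i\in[2p]$. Let $i'$ be the twin of $i$, and extend $y$ by $y_{i'}=y_i$. Put $K=8p+1$. Give $\mathbb R^K$ a coordinate $t$ and, for each $i$, a block of coordinates $(\alpha_i,\beta_i,\gamma_i,\delta_i)$. Define
$$\bar\alpha_i=t-\alpha_i,\quad\bar\beta_i=t-\beta_i,\quad\bar\gamma_i=\gamma_i+t-\alpha_i-\beta_i,\quad\bar\delta_i=\delta_i+t-\alpha_i-\beta_i.$$
These are the flow equations of the two-way path gadget familiar from reductions to directed Hamiltonian path.

Let $M$ have the following $O(K)$ linear forms as rows:

- **(R1)** $0$, $t$, and the four unbarred and four barred forms of each block;
- **(R2)** $\gamma_i+\bar\alpha_i$, $\ \gamma_i+\bar\beta_i$, $\ \delta_i+\bar\alpha_i$ and $\delta_i+\bar\beta_i$, for each $i$;
- **(R3)** $t+\sum_i(\gamma_i+\bar\delta_i-t)$;
- **(R4)** $\gamma_i+\bar\gamma_{i'}$, for each $i$;
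- **(R5)** $\sum_{i\in F}\gamma_i$ and $\sum_{i\in F}\bar\gamma_i-(|F|-2)t$, for each equation $F$ in either copy.

*Step 3: all vectors $v$ with $Mv$ binary.* By (R1), $t\in\{0,1\}$.

Suppose $t=0$. Then (R1) forces $\alpha_i=\beta_i=0$ and $\gamma_i,\delta_i\in\{0,1\}$. Row (R3) allows at most one of the $\gamma_i,\delta_i$ to be nonzero. All other rows are then binary. This gives the zero vector and $4p$ nonzero solutions.

Suppose $t=1$. Checking the four values of $(\alpha_i,\beta_i)$ shows that (R1) and (R2) allow exactly the following block states.

| State | $(\alpha,\beta,\gamma,\delta)$ | $(\bar\alpha,\bar\beta,\bar\gamma,\bar\delta)$ |
|---|---|---|
| true | $(1,1,1,1)$ | $(0,0,0,0)$ |
| false | $(0,0,0,0)$ | $(1,1,1,1)$ |
| blank | $(1,0,0,0)$ | $(0,1,0,0)$ |
| blank | $(0,1,0,0)$ | $(1,0,0,0)$ |

Row (R3) equals one minus the number of blank blocks. So at most one block is blank, and one copy of the system has no blank block.

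In that copy, the two rows (R5) for $F$ equal $k$ and $2-k$, where $k$ counts the true blocks in $F$. Hence $k=1$ for every $F$, and this copy encodes $y$. For nonblank twins, the two rows (R4) equal $1\pm(\gamma_i-\gamma_{i'})$, so the twins agree. Every nonblank block therefore agrees with $y$.

Conversely, let $f$ be the vector with $t=1$ that encodes $y$ in both copies. All rows (R4) and (R5) equal $1$ at $f$. Blanking one block lowers each of them by $0$ or $1$. So $f$ and its $4p$ modifications with one blank block are all solutions.

There are thus exactly $8p+1=K$ nonzero solutions. Let $T$ have them as columns, with $f$ last, and put $A=MT$.

*Step 4: pure rows and rigidity.* Each block $i$ has four solutions attached to it: two with $t=0$, and two in which it is blank. On every other solution, the unbarred forms of the block vanish if $y_i=0$, and its barred forms vanish if $y_i=1$. On the four attached solutions, the values of either quadruple of forms make up a permutation matrix.

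Hence $A$ contains the rows $e_1^\top,\dots,e_{K-1}^\top$. Its row $t$ has last entry $1$, so $A$ has rank $K$ and $T$ is invertible. Step 3 now says that $A$ is rigid.

The column $Mf$ is the only one equal to $1$ in both row $t$ and row (R3). Its entries in the rows $\gamma_i$ reveal $y$.

*Step 5: loadings.* Let $v_0$ have $t=2$, $\alpha_i=\beta_i=1$ and $\gamma_i=\delta_i=2$. Put
$$W=I+(K+1)v_0\mathbf 1^\top,\qquad R^*=MW,\qquad\Theta^\top=T^{-1}W.$$
The matrix $W$ is invertible, $R^*=A\Theta^\top$, and $R^*$ is computable without knowing $y$.

The first $K-1$ rows of $T^{-1}$ are the forms that give the pure rows. The last row is
$$\ell=t-\sum_{i:\,y_i=0}(\alpha_i+\beta_i)-\sum_{i:\,y_i=1}(\bar\alpha_i+\bar\beta_i),$$
since this form equals $1$ at $f$ and vanishes at the other solutions.

Every nonzero row of $M$ takes a value at least $1$ at $v_0$, whereas $\ell(v_0)=2-4p\le-2$. All these forms have coefficients of absolute value at most $K$. They therefore keep their signs at each column $(K+1)v_0+e_j$ of $W$.

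It follows that $R^*$ is a nonnegative integer matrix with polynomially bounded entries. The first $K-1$ columns of $\Theta$ are positive and its last column is negative, as required. ∎
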